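\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Qb}{\mathcal{Q}_b}
\newcommand{\TX}{\mathcal{T}_{\mathcal{X}}}
\newcommand{\nn}{\nonumber}

\begin{document}

\title{Distributed Average Consensus with Bounded Quantizer: A Short Proof and a Sharper Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhu and Chen on distributed averaging by the alternating direction method of multipliers (ADMM) with a bounded quantizer and arbitrary real data. According to the theorem, the quantized variables eventually agree on one level or enter a cycle over which they have a common mean, and in each case the consensus error obeys an explicit bound. We obtain both bounds from one inequality. The idea is to weight each quantization error by the distance from the quantizer output to an end of its range, so that errors due to saturation need not be estimated. The proof is self-contained and also strengthens the theorem: for every step size, the cyclic case has the same error bound as with an unbounded rounding quantizer.
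\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed average consensus, each of $n$ agents holds a real number, and all of them wish to learn the mean by exchanging messages along the $m$ edges of a network. Digital links force the messages to be quantized, which leads to \emph{quantized consensus} \cite{Kashyap2007}. A quantizer with finitely many levels has a bounded range. If nothing is known about the size of the data, the quantizer may saturate, and its error can then be arbitrarily large.

{\em Literature review on quantized consensus:} Averaging with dithered quantizers is analyzed in \cite{Aysal2008,Kar2010}, and with deterministic ones in \cite{Nedic2009,Chamie2014}. Zhu and Chen \cite{Zhu2016TSP} combined consensus ADMM (CADMM) with an unbounded rounding quantizer of resolution $\Delta$. They proved that, for any step size $\rho>0$, the iteration converges or cycles in finite time with consensus error at most
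\begin{align}
\label{eqn:eps}
\epsilon\triangleq\left(1+4\rho\frac{m}{n}\right)\frac{\Delta}{2}.
\end{align}
In \cite{ZhuBQ} they restricted the quantizer range to $[-L,L]$ and called the resulting algorithm BQ-CADMM. Their main result \cite[Theorem~2]{ZhuBQ} gives the same dichotomy. In the convergent case the common level is within $\epsilon$ of the projection of the data average onto $[-L,L]$. In the cyclic case the common mean differs from the data average by at most
\begin{align}
\label{eqn:old}
\left(1+4\rho\frac{m}{n}\right)\Gamma_0,\qquad
\Gamma_0\triangleq\max\left\{\frac{\Delta}{2},\frac{4\rho nL}{1+2\rho n}\right\}.
\end{align}
A version for two-level quantizers appears in \cite[Theorem~5]{ZhuDetection}. For the general theorem, the only earlier proof known to us is that of \cite{ZhuBQ}.

That proof contains three separate estimates. First, the multipliers are bounded through a constrained least-squares reformulation and a Lipschitz estimate. Second, the convergent case is treated by comparing subgradients of an indicator function. Third, in the cyclic case each excursion of a variable outside $[-L,L]$ is traced back to the last unsaturated iteration in order to bound its overshoot. The last step is the origin of $\Gamma_0$.

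{\it Summary of contributions:} We prove the whole theorem from one identity for the quantization error. Boundedness of the multipliers follows from it in a few lines. We then multiply the identity by the distance from the quantizer output to an endpoint $\pm L$ and average over a period. This weight vanishes whenever the quantizer saturates at that endpoint. The resulting inequality covers the convergent and cyclic cases together, with no optimization problem, subgradient, or overshoot estimate. It also replaces $\Gamma_0$ in (\ref{eqn:old}) by $\Delta/2$.

Several ingredients are not new. The finite-state argument for periodicity and the equality of the period means are due to Zhu and Chen \cite{Zhu2016TSP,ZhuBQ}, as is the observation that saturation stops a large multiplier from growing. The telescoping of squared norms is standard for unquantized ADMM \cite[Appendix~A]{BoydADMM}; our identity and its running-sum form are analogous to \cite[Lemma~4 and Proposition~2]{Makhdoumi}. Summing a sector inequality over a period is a classical device in the study of limit cycles in digital filters \cite{Claasen1975}. What we add is to apply the ADMM computation to the quantized variables, with the endpoints of the quantizer range as reference points in place of the optimum.

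{\em Organization of the paper:} Section~\ref{sec:pre} sets up the network, the quantizer, and the algorithm. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:rho} explains what the sharper bound means for the choice of $\rho$, and Section~\ref{sec:con} closes with a discussion.

{\it Notations:} Vectors are columns in $\mathbb{R}^n$, and $y_i$ is the $i$th entry of $\bm y$. The all-one vector is $\bm 1_n$, the identity matrix is $\bm I_n$, and $\bm y\cdot\bm z$ is the Euclidean inner product. For a symmetric positive semidefinite $\bm G$ we put $\|\bm y\|_{\bm G}^2=\bm y\cdot\bm G\bm y$. Superscripts $k$ and $l$ count iterations.

\section{Consensus ADMM with Bounded Quantization}
\label{sec:pre}
This section recalls the setting of \cite{ZhuBQ}.

\subsection{Network Model}
The agents $1,\ldots,n$ are the vertices of a fixed connected undirected graph with edge set $\mathcal{E}$, where $|\mathcal{E}|=m$. Agent $i$ has neighbor set $\mathcal{N}_i$ and data $r_i\in\mathbb{R}$, and $\bar r=\frac1n\sum_{i=1}^n r_i$. Let $\bm W$ be the diagonal matrix of degrees $|\mathcal{N}_i|$ and $\bm A$ the adjacency matrix. The signed and signless Laplacians are $\bm L_-=\bm W-\bm A$ and $\bm L_+=\bm W+\bm A$. We need the following standard facts.

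\begin{lemma}
\label{lem:graph}
The symmetric matrices $\bm L_-$ and $\bm L_+$ are positive semidefinite, and the null space of $\bm L_-$ is spanned by $\bm 1_n$.
\end{lemma}
\begin{IEEEproof}
We have $\bm y\cdot\bm L_\pm\bm y=\sum_{\{i,j\}\in\mathcal{E}}(y_i\pm y_j)^2$ and $\bm L_-\bm 1_n=\bm 0$, and the graph is connected.
\end{IEEEproof}

\subsection{Finite-bit Bounded Quantizer}
Let $\Delta>0$ and let $L$ be a positive integer multiple of $\Delta$. Put $\mathcal{X}=[-L,L]$ and $\Lambda_\mathcal{X}=\mathcal{X}\cap\Delta\mathbb{Z}$, and write $\TX(y)$ for the point of $\mathcal{X}$ nearest to $y$. The quantizer $\Qb:\mathbb{R}\to\Lambda_\mathcal{X}$ rounds $\TX(y)$ to the nearest multiple of $\Delta$, with ties rounded down. It satisfies
\begin{equation}
\label{eqn:Q}
\begin{aligned}
y-\Qb(y)&\leq\Delta/2&&\text{if }\Qb(y)<L,\\
y-\Qb(y)&\geq-\Delta/2&&\text{if }\Qb(y)>-L,
\end{aligned}
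\end{equation}
because $y-\Qb(y)$ can exceed $\Delta/2$ only when $y>L$, and can fall below $-\Delta/2$ only when $y<-L$.

\subsection{BQ-CADMM for Distributed Average Consensus}
Fix $\rho>0$, and write $c_i=1+2\rho|\mathcal{N}_i|$ and $q_i^k=\Qb(x_i^k)$. BQ-CADMM \cite[Algorithm~1]{ZhuBQ} starts from $x_i^0=\alpha_i^0=0$, and for $k\geq1$ agent $i$ computes
\begin{align}
x_i^{k}&=\frac{1}{c_i}\Bigg(\rho\sum_{j\in\mathcal{N}_i}\big(q_i^{k-1}+q_j^{k-1}\big)-\alpha_i^{k-1}+r_i\Bigg),\label{eqn:x}\\
\alpha_i^{k}&=\alpha_i^{k-1}+\rho\sum_{j\in\mathcal{N}_i}\big(q_i^{k}-q_j^{k}\big).\label{eqn:alpha}
\end{align}
With $\bm C=\operatorname{diag}(c_1,\ldots,c_n)=\bm I_n+\rho\bm L_++\rho\bm L_-$, these updates read
\begin{align}
\bm C\bm x^k&=\rho\bm L_+\bm q^{k-1}-\bm\alpha^{k-1}+\bm r,\label{eqn:xm}\\
\bm\alpha^k&=\bm\alpha^{k-1}+\rho\bm L_-\bm q^k.\label{eqn:am}
\end{align}
Since the degrees sum to $2m$, the constant in (\ref{eqn:eps}) satisfies $n\epsilon=\frac{\Delta}{2}\sum_{i=1}^n c_i$.

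\section{Convergence, Cycling, and Consensus Error}
\label{sec:main}
Let $\bm e^k=\bm x^k-\bm q^k$. Subtracting $\bm C\bm q^k$ from (\ref{eqn:xm}) and using (\ref{eqn:am}) gives, for $k\geq1$, the identity on which the proof rests:
\begin{align}
\label{eqn:id}
\bm C\bm e^k=\bm r-\bm q^k-\rho\bm L_+(\bm q^k-\bm q^{k-1})-\bm\alpha^k.
\end{align}

\begin{lemma}
\label{lem:bd}
The sequence $\bm\alpha^k$ is bounded.
\end{lemma}
\begin{IEEEproof}
As $\bm q^k$ is bounded, (\ref{eqn:id}) provides a constant $B$ with $|\alpha_i^k+c_ie_i^k|\leq B$ for all $i$ and all $k\geq1$. Suppose $\alpha_i^k>\alpha_i^{k-1}$. By (\ref{eqn:alpha}), $q_i^k>q_j^k\geq-L$ for some neighbor $j$. Then $e_i^k\geq-\Delta/2$ by (\ref{eqn:Q}), and so $\alpha_i^k\leq B+c_i\Delta/2$. This bound holds at $k=0$ and after every increase, hence for all $k$. The same argument for decreases gives $\alpha_i^k\geq-B-c_i\Delta/2$.
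\end{IEEEproof}

Since $\Gamma_0\geq\Delta/2$, the following theorem contains \cite[Theorem~2]{ZhuBQ}. The number $\mu$ is denoted there by $x_Q^*$ in the convergent case and by $\bar x_Q^*$ in the cyclic case.

\begin{theorem}
\label{thm:main}
For any data $\bm r\in\mathbb{R}^n$ and any $\rho>0$, there are positive integers $k_0$, $T$ and a number $\mu\in\mathcal{X}$ such that the iterates of BQ-CADMM satisfy
\begin{align}
\label{eqn:per}
x_i^{k+T}=x_i^k\quad\text{and}\quad\frac1T\sum_{l=1}^T\Qb\big(x_i^{k+l}\big)=\mu
\end{align}
for all $i$ and all $k\geq k_0$. Moreover, from iteration $k_0$ on,
\begin{itemize}
\item either $\Qb(x_i^k)=\mu\in\Lambda_\mathcal{X}$ for all $i$ and $k$, and
\begin{align}
\label{eqn:conv}
\left|\mu-\TX(\bar r)\right|\leq\left(1+4\rho\frac mn\right)\frac\Delta2;
\end{align}
\item or the quantized variables run through a nonconstant cycle with period $T\geq2$, and
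\begin{align}
\label{eqn:cyc}
\left|\mu-\bar r\right|\leq\left(1+4\rho\frac mn\right)\frac\Delta2.
\end{align}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Each $q_i^k$ lies in the finite set $\Lambda_\mathcal{X}$. Each $\alpha_i^k$ is an integer multiple of $\rho\Delta$ and is bounded by Lemma~\ref{lem:bd}. By (\ref{eqn:x}), the pair $(\bm x^k,\bm\alpha^k)$ therefore takes finitely many values. It determines its successor, so it has some period $T$ from some $k_0>0$ on. Let $\langle\,\cdot\,\rangle$ denote the average over $k=k_0+1,\ldots,k_0+T$. Averaging (\ref{eqn:am}) gives $\bm L_-\langle\bm q^k\rangle=\bm 0$. By Lemma~\ref{lem:graph}, $\langle\bm q^k\rangle=\mu\bm 1_n$ for some $\mu\in\mathcal{X}$, which proves (\ref{eqn:per}).

Fix an endpoint $a\in\{-L,L\}$ and put $\bm u^k=a\bm 1_n-\bm q^k$. We bound $\langle\bm u^k\cdot\bm C\bm e^k\rangle$ from above and from below.

By (\ref{eqn:Q}), $u_i^ke_i^k\leq|u_i^k|\Delta/2$. Since $u_i^k$ never changes sign, $\langle|u_i^k|\rangle=|a-\mu|$. Hence
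\begin{align}
\label{eqn:up}
\big\langle\bm u^k\cdot\bm C\bm e^k\big\rangle\leq n\epsilon\,|a-\mu|.
\end{align}

For the lower bound, let $\bm s^k=\sum_{l=1}^k(\mu\bm 1_n-\bm q^l)$. Because $\bm L_-\bm 1_n=\bm 0$, we have $\bm\alpha^k=-\rho\bm L_-\bm s^k$ and $\bm L_-\bm u^k=\bm L_-(\bm s^k-\bm s^{k-1})$. Thus (\ref{eqn:id}) gives
\begin{align}
\bm u^k\cdot\bm C\bm e^k={}&\bm u^k\cdot(\bm r-\bm q^k)+\rho\,(\bm u^k-\bm u^{k-1})\cdot\bm L_+\bm u^k\nn\\
&+\rho\,(\bm s^k-\bm s^{k-1})\cdot\bm L_-\bm s^k.\label{eqn:three}
\end{align}
The last two terms have nonnegative averages. Indeed, both $\bm u^k$ and $\bm s^k$ have period $T$ for $k\geq k_0$ by (\ref{eqn:per}), and for any such sequence $\bm y^k$ and $\bm G=\bm L_\pm$,
\begin{align}
&2(\bm y^k-\bm y^{k-1})\cdot\bm G\bm y^k\nn\\
&\qquad=\|\bm y^k\|_{\bm G}^2-\|\bm y^{k-1}\|_{\bm G}^2+\|\bm y^k-\bm y^{k-1}\|_{\bm G}^2,\nn
\end{align}
where the first two terms on the right cancel over a period. For the first term in (\ref{eqn:three}), $\langle q_i^k\rangle=\mu$ gives
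\begin{align}
\big\langle(a-q_i^k)(r_i-q_i^k)\big\rangle=(a-\mu)(r_i-\mu)+\big\langle(q_i^k-\mu)^2\big\rangle.\nn
\end{align}
Summing over $i$, we obtain
\begin{align}
\label{eqn:low}
\big\langle\bm u^k\cdot\bm C\bm e^k\big\rangle\geq n(a-\mu)(\bar r-\mu).
\end{align}
Comparing (\ref{eqn:up}) with (\ref{eqn:low}) for $a=L$ and for $a=-L$ yields
\begin{equation}
\label{eqn:key}
\begin{aligned}
\bar r&\leq\mu+\epsilon&&\text{if }\mu<L,\\
\bar r&\geq\mu-\epsilon&&\text{if }\mu>-L.
\end{aligned}
\end{equation}

{\it Convergent case:} If $\bm q^k$ is constant for $k\geq k_0$, it equals its average $\mu\bm 1_n$, so $\mu\in\Lambda_\mathcal{X}$. If $\TX(\bar r)>\mu$, then $\mu<L$ and (\ref{eqn:key}) gives $\TX(\bar r)\leq\bar r\leq\mu+\epsilon$. If $\TX(\bar r)<\mu$, then $\mu>-L$ and $\TX(\bar r)\geq\bar r\geq\mu-\epsilon$. This proves (\ref{eqn:conv}).

{\it Cyclic case:} Otherwise $T\geq2$, and some $q_i^k$ takes two different values in $\mathcal{X}$ during a period. Its average $\mu$ then lies strictly between $-L$ and $L$. Both lines of (\ref{eqn:key}) apply, which proves (\ref{eqn:cyc}).
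\end{IEEEproof}

\begin{remark}
The proof does not use $\bm x^0=\bm 0$. A nonzero $\bm\alpha^0$ can be removed by subtracting it from $\bm r$ and from every $\bm\alpha^k$, and this leaves $\bar r$ unchanged when $\sum_i\alpha_i^0=0$. Theorem~\ref{thm:main} therefore holds for any $\bm x^0$ and any such $\bm\alpha^0$. These are the initial states considered in \cite[Remark~2]{ZhuBQ}.
\end{remark}

\begin{remark}
Bound (\ref{eqn:conv}) is attained on every network whenever $\epsilon\leq L$. Take $r_i=c_i\Delta/2$. Then $x_i^k=\Delta/2$ and $q_i^k=\alpha_i^k=0$ for all $k\geq1$, so $\mu=0$ while $\bar r=\epsilon$. A two-node example of tightness for the unbounded quantizer is given in \cite{Zhu2016TSP}.
\end{remark}

Inequality (\ref{eqn:key}) also determines the outcome when the data average lies well outside $\mathcal{X}$. The next statement sharpens \cite[Corollary~1]{ZhuBQ}, which has (\ref{eqn:old}) in place of $\epsilon$ and assumes $\rho<\frac{n}{4m}$ to identify the limit.

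\begin{corollary}
If $\bar r\geq L+\epsilon$, then $\Qb(x_i^k)=L$ for all $i$ and all $k\geq k_0$. If $\bar r\leq-L-\epsilon$, the same holds with $-L$.
\end{corollary}
\begin{IEEEproof}
In the first case (\ref{eqn:key}) excludes $\mu<L$, and numbers in $\mathcal{X}$ with average $L$ all equal $L$. The second case is symmetric.
\end{IEEEproof}

\section{Algorithm Parameter and Consensus Accuracy}
\label{sec:rho}
The earlier cyclic bound (\ref{eqn:old}) agrees with (\ref{eqn:cyc}) when $\rho\leq\frac{\Delta}{2n(4L-\Delta)}$ and is strictly larger otherwise. The gap can be wide. The first simulation in \cite{ZhuBQ} uses $n=50$, $m=100$, $L=25$, $\Delta=1$, and $\rho=0.5$. For these values (\ref{eqn:old}) is about $245$, whereas (\ref{eqn:cyc}) gives $2.5$.

To make both error bounds at most $\Delta$, the choice $\rho\leq\frac{\Delta}{8nL}$ is proposed in \cite[Section~IV-A]{ZhuBQ}. By Theorem~\ref{thm:main}, it is enough to take $\rho\leq\frac{n}{4m}$. This condition involves only the average degree of the network.

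\section{Conclusion and Discussion}
\label{sec:con}
We have derived the convergence and cycling theorem for BQ-CADMM from the one-sided error bounds (\ref{eqn:Q}) and the identity (\ref{eqn:id}). Testing the identity at the two ends of the quantizer range handles both cases at once. It also shows that, in a cycle, saturation adds nothing to the error bound known for the unbounded quantizer. As in \cite{ZhuBQ}, periodicity comes from counting states, so the argument gives no practical estimate of $k_0$ or $T$. We also do not claim that the constant in (\ref{eqn:cyc}) is optimal among nonconstant cycles.

\end{document}
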